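\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{assum}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{thm}{Theorem}

\title{A Short Convergence Proof for Cubic Regularization\\ in Nonconvex Minimax Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cubic-LocalMinimax is a second-order algorithm for nonconvex-strongly-concave minimax optimization. Chen, Hu, Li, Wang and Zhou proved that it reaches an $\epsilon$-second-order stationary point of the envelope function within $\mathcal{O}(\kappa^{1.5}\epsilon^{-3})$ cubic steps and $\widetilde{\mathcal{O}}(\kappa^{2.5}\epsilon^{-3})$ gradient ascent steps, where $\kappa$ is the condition number. The usual proofs of such bounds first develop the smoothness theory of the envelope function and then add the errors of the inner maximization. We give a shorter, self-contained proof that handles the two at once. One matrix identity shows that the matrix computed by the algorithm approximates the Hessian of the envelope function on a whole ball containing the next step. The mean value theorem then gives the stationarity of the output, together with a single inequality that bounds both iteration counts. No potential function is needed, and the algorithm, parameters and constants of the theorem are retained.
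\end{abstract}

\section{Introduction}

Many learning tasks, adversarial training among them, are games in which one player moves first and the other responds. They lead to the minimax problem
\begin{align}
\min_{x\in\mathbb{R}^m}\max_{y\in\mathbb{R}^n}~f(x,y). \tag{P}
\end{align}
When $f$ is smooth and strongly concave in $y$, gradient descent-ascent finds approximate stationary points of the envelope function $\Phi(x):=\max_y f(x,y)$ \cite{lin}. These may be saddle points of $\Phi$, whereas the local minimax points of \cite{jin} also obey a curvature condition.

Two concurrent works showed how to meet this condition approximately from any initialization: \cite{chen} with Cubic-LocalMinimax, and \cite{luo} with Minimax Cubic-Newton. Both algorithms alternate an inner maximization over $y$ with a cubic-regularized Newton step in $x$, using a Schur complement $G$ of $\nabla^2 f$ in place of $\nabla^2\Phi$. Both analyses reduce the problem to inexact cubic regularization. They start from a formula for $\nabla^2\Phi$, prove that it is Lipschitz continuous, and separately bound the error of $G$ at the current iterate. The two kinds of error must then be recombined in the estimates of the function value, the gradient and the curvature. The analysis of \cite{luo} is the simplest we know. That of \cite{chen} uses a potential function as well, since their algorithm waits for two consecutive short steps and allows errors that depend on the previous step. This suggests the following question.
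\begin{itemize}[leftmargin=*]
\item \textbf{Q:} \emph{Can the model that the algorithm minimizes be compared with $\Phi$ directly, without these intermediate results and without weakening the theorem?}
\end{itemize}
We show that it can.

\subsection{Our Contributions}

We reprove the main convergence result of \cite{chen}, their Theorem 1. The complete proof is in Appendices \ref{app:lemma}--\ref{app:thm}. It uses only linear algebra and calculus, including the implicit function theorem. Their cubic subproblem solver and their sampling estimates are separate results that we do not revisit.

\textbf{One identity for the Hessian.} We express $\nabla^2\Phi(x')-G(x,y)$ exactly through a difference of two Hessians of $f$, for arbitrary $x'$, $x$ and $y$. The movement of $x$ and the inexactness of $y$ then enter through one distance. No matrix inverse has to be perturbed, and only one Hessian error is carried through the proof.

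\textbf{One inequality for both loops.} We measure all errors in an iteration by a radius $r_t$, which before termination is the quantity in the stopping test. Summing the changes of $\Phi$ bounds $\sum_t r_t^3$. This sum dominates, term by term, both the number of cubic steps and the number of ascent steps after the first inner loop. There are no mixed terms to absorb, no potential function and no use of Jensen's inequality. Table \ref{tab} lists the steps that are removed.

\begin{table}[ht]
\caption{Intermediate steps in the convergence proofs.}\label{tab}
\centering\small
\begin{tabular}{llll}
\toprule
Step & \cite{chen} & \cite{luo} & This paper\\
\midrule
Formula for $\nabla^2\Phi$ & Proposition 1(4) & Lemma 2 & all three\\
Lipschitz bounds for $G$ or $\nabla^2\Phi$ & Proposition 1(3),(4) & Lemma 3 & replaced by\\
Hessian error at the iterate & eq.~(4.3) & Theorem 2 & eq.~\eqref{eq:identity}\\
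\midrule
Potential function & Proposition 2, Lemma 4 & none (other stopping rule) & none\\
Averaging of logarithms & Appendix D & Theorem 2 & none\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Other Related Works}

\textbf{Second-order algorithms for minimax optimization:} \cite{ma} remove the inner loop by minimizing a penalized objective, and \cite{bi} give a single-loop method for bilevel problems. \cite{zhou} apply cubic regularization to a Moreau envelope of $\Phi$ and improve the dependence on the condition number to $\kappa^{3/4}$; see also \cite{zhang}. These results concern other algorithms, and we claim no new rate. Our warm-start induction for the inner loop is the one in \cite{chen,luo}.

\textbf{Cubic regularization:} The properties of the cubic step in Lemma \ref{lem:cubic} are due to \cite{np}. We prove them by shifting the matrix and moving along an eigenvector, a device from the convex reformulations of the trust-region and cubic subproblems \cite{ho,jiang}. The idea of charging an iteration's error to a neighboring step, and asking for decrease only in total, comes from \cite{wang}.

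\textbf{Schur complements:} The algebra behind eq.~\eqref{eq:identity} is elementary, and we do not claim it as new matrix theory. It is an exact form of the first-order perturbation formula for Schur complements; see \cite{stewart}. The closest argument we know in minimax optimization is Lemma 5 of \cite{zhou}. It uses the difference of two inverse regularized Hessians to show that the Moreau envelope has a Lipschitz Hessian, and the inexactness is treated separately in their Lemma 10.

\section{Problem Formulation and Preliminaries}

Norms are Euclidean or spectral, $a\vee b:=\max\{a,b\}$, and the subscripts $1$ and $2$ denote derivatives in $x$ and $y$. We work under the assumptions of \cite{chen}, omitting their requirement of bounded sub-level sets.

\begin{assum}\label{as}
The function $f$ is twice differentiable, and there are $L_1,L_2,\mu>0$ such that:
\begin{enumerate}[leftmargin=*,itemsep=0mm]
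\item $\nabla f$ is $L_1$-Lipschitz, and each $f(x,\cdot)$ is $\mu$-strongly concave;
\item each of the four blocks $\nabla_{k\ell}f$ of $\nabla^2f$ is $L_2$-Lipschitz;
\item $\Phi^*:=\inf_x\Phi(x)>-\infty$.
\end{enumerate}
\end{assum}

Item 1 gives $\|\nabla^2f\|\le L_1$ and $\nabla_{22}f\preceq-\mu I$, and it ensures that $f(x,\cdot)$ has a unique maximizer $y^*(x)$. Put
\begin{align*}
\kappa:=L_1/\mu\ge1,\qquad L_G:=L_2(1+\kappa)^2,\qquad L_\Phi:=L_G(1+\kappa).
\end{align*}

\begin{definition}[Second-order stationarity]
A point $x$ is $\epsilon$-second-order stationary if
\begin{align*}
\nu(x):=\sqrt{\|\nabla\Phi(x)\|}\vee\frac{-\lambda_{\min}(\nabla^2\Phi(x))}{\sqrt{33L_\Phi}}\le\epsilon .
\end{align*}
\end{definition}
This is the measure written $\mu(x)$ in \cite{chen}. The derivatives in it exist by Proposition \ref{prop:compare} below.

\section{A Direct Comparison with the Envelope Function}

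Section \ref{sec:compare} bounds the error made when the derivatives of $\Phi$ are replaced by computable quantities. Section \ref{sec:alg} recalls the algorithm that uses them.

\subsection{On the Envelope Function and the Schur Complement}\label{sec:compare}

At each point $z=(x,y)$, define
\begin{align*}
K:=-(\nabla_{22}f)^{-1}\nabla_{21}f,\qquad
P:=\begin{bmatrix}I\\K\end{bmatrix},\qquad
G:=\nabla_{11}f-\nabla_{12}f(\nabla_{22}f)^{-1}\nabla_{21}f.
\end{align*}
The matrix $G$ is symmetric, and $\|K\|\le\kappa$.

\begin{proposition}\label{prop:compare}
Under Assumption \ref{as}, $y^*$ is $\kappa$-Lipschitz and $\Phi$ is twice continuously differentiable. For all $x,x'\in\mathbb{R}^m$ and $y\in\mathbb{R}^n$,
\begin{align}
\|\nabla\Phi(x)-\nabla_1f(x,y)\|&\le L_1\|y-y^*(x)\|,\label{eq:grad}\\
\|\nabla^2\Phi(x')-G(x,y)\|&\le L_G\|y-y^*(x)\|+L_\Phi\|x'-x\|.\label{eq:hess}
\end{align}
\end{proposition}

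Eq.~\eqref{eq:hess} is obtained by taking norms in the identity
\begin{align}
\nabla^2\Phi(x')-G(z)=P(z)^\top\big[\nabla^2f(z')-\nabla^2f(z)\big]P(z'),\qquad z':=(x',y^*(x')).\label{eq:identity}
\end{align}
Here $z$ need not lie on the graph of $y^*$. We can therefore take it to be the point at which the algorithm evaluates $G$.

\subsection{The Cubic-LocalMinimax Algorithm}\label{sec:alg}

Algorithm \ref{alg} is the method of \cite{chen}. In the analysis we ignore the cap $T$ and allow $T'=\infty$, and we then prove that $T'\le T$.

\begin{algorithm}[ht]
\caption{Cubic-LocalMinimax}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $x_0$, $y_0$, step sizes $\eta_x,\eta_y$, threshold $\epsilon'$, iteration counts $T$, $N_t$. By convention $\|s_0\|=\epsilon'$.
\FOR{$t=0,1,\dots,T-1$}
\STATE Obtain $y_{t+1}$ from $y_t$ by $N_t$ steps of $y\leftarrow y+\eta_y\nabla_2f(x_t,y)$.
\STATE Let $g_t=\nabla_1f(x_t,y_{t+1})$ and $G_t=G(x_t,y_{t+1})$.
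\STATE Take $s_{t+1}\in\arg\min_s\, g_t^\top s+\frac12s^\top G_ts+\frac{1}{6\eta_x}\|s\|^3$ and let $x_{t+1}=x_t+s_{t+1}$.
\ENDFOR
\STATE \textbf{Output:} $x_{T'},y_{T'}$, where $T'=\min\{t\ge1:\|s_{t-1}\|\vee\|s_t\|\le\epsilon'\}$.
\end{algorithmic}
\end{algorithm}

\section{Convergence and Iteration Complexity of Cubic-LocalMinimax}

Write $\Delta:=\Phi(x_0)-\Phi^*$, and define the radii
\begin{align*}
r_t:=\|s_{t-1}\|\vee\|s_t\|\vee\epsilon',\qquad t\ge1.
\end{align*}
By the stopping rule, $r_t=\|s_{t-1}\|\vee\|s_t\|$ for $1\le t<T'$, and $r_{T'}=\epsilon'$ if $T'$ is finite. The outer loop needs only the following accuracy condition: for all $0\le t<T'$ and all $\|u\|\le r_{t+1}$,
\begin{align}
\|\nabla\Phi(x_t)-g_t\|\le2L_\Phi r_{t+1}^2,\qquad
\|\nabla^2\Phi(x_t+u)-G_t\|\le3L_\Phi r_{t+1}.\label{eq:acc}
\end{align}

\begin{proposition}[Outer loop]\label{prop:outer}
Suppose that Assumption \ref{as} and eq.~\eqref{eq:acc} hold, with $\epsilon'>0$ and $0<\eta_x\le(55L_\Phi)^{-1}$. Then
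\begin{align}
\sum_{1\le t<T'}\Big(\frac{r_t}{\epsilon'}\Big)^3\le\overline T:=\frac{\Delta}{3L_\Phi\epsilon'^3}.\label{eq:budget}
\end{align}
In particular $T'\le1+\overline T$. Moreover,
\begin{align}
\|\nabla\Phi(x_{T'})\|\le\Big(\frac1{2\eta_x}+5L_\Phi\Big)\epsilon'^2,\qquad
\nabla^2\Phi(x_{T'})\succeq-\Big(\frac1{2\eta_x}+3L_\Phi\Big)\epsilon'I.\label{eq:out}
\end{align}
\end{proposition}

For the inner loop we take the schedule in eq.~(C.1) of \cite{chen}, with their theorem's choice $\alpha=\beta=L_\Phi$. Setting $\delta:=2L_\Phi\epsilon'^2/L_1$, it reads
\begin{align}
N_t\ge\kappa\ln\frac{D_t}{\delta},\qquad
D_t:=\begin{cases}\|y_0-y^*(x_0)\|,&t=0,\\(4+4\kappa)\|s_{t-1}\|+(2+4\kappa)\|s_t\|,&1\le t<T'.\end{cases}\label{eq:N}
\end{align}
Each $N_t$ is a nonnegative integer, and $\ln0=-\infty$.

\begin{thm}[Convergence and complexity of Cubic-LocalMinimax]\label{thm}
Suppose that Assumption \ref{as} holds and $0<\epsilon\le L_1\sqrt{33L_\Phi}/L_G$. Run Algorithm \ref{alg} with
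\begin{align*}
\epsilon'=\frac{\epsilon}{\sqrt{33L_\Phi}},\qquad
\frac1{56L_\Phi}\le\eta_x\le\frac1{55L_\Phi},\qquad
\eta_y=\frac2{L_1+\mu},\qquad
T>\overline T=\frac{11\sqrt{33L_\Phi}\,\Delta}{\epsilon^3},
\end{align*}
and any $N_t$ satisfying eq.~\eqref{eq:N}. Then $T'\le T$,
\begin{align*}
\nu(x_{T'})\le\epsilon,\qquad\text{and}\qquad T'\le1+\overline T=\mathcal{O}\big(\sqrt{L_2}\kappa^{1.5}\epsilon^{-3}\big).
\end{align*}
With the smallest admissible $N_t$, the number of gradient ascent steps is
\begin{align*}
\sum_{t=0}^{T'-1}N_t\le N_0+2\kappa\overline T\ln\frac{4L_1}{L_G\epsilon'}=\widetilde{\mathcal{O}}\big(\sqrt{L_2}\kappa^{2.5}\epsilon^{-3}\big).
\end{align*}
\end{thm}

\textbf{Remark 1:} Theorem 1 of \cite{chen} assumes $T\ge(\Delta+8L_\Phi\epsilon'^2)/(3L_\Phi\epsilon'^3)$, which implies $T>\overline T$. As in that paper, the asymptotic notation treats $\Delta$ as a constant.

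\textbf{Remark 2:} The statement in \cite{chen} asks only for $\eta_x\le(55L_\Phi)^{-1}$, but its proof takes equality. For every smaller $\eta_x$, our proof still gives both iteration counts and eq.~\eqref{eq:out}, whose constants are those of their Lemma 5. The conclusion $\nu(x_{T'})\le\epsilon$ does need a lower bound on $\eta_x$. To see this, take $f(x,y)=x^2-y^2/2$, $(x_0,y_0)=(1,0)$, $L_1=2$ and $\mu=L_2=\epsilon=1$. As $\eta_x\to0$ we have $s_1\to0$, so eventually $T'=1$, while $\nu(x_1)\to\sqrt2$.

\textbf{Remark 3:} The proof of Proposition \ref{prop:outer} works for arbitrary vectors $g_t$ and symmetric matrices $G_t$. It thus covers the adaptive error bounds
\begin{align*}
\|\nabla\Phi(x_t)-g_t\|\le L_\Phi(\|s_t\|^2+\epsilon'^2),\qquad
\|\nabla^2\Phi(x_t)-G_t\|\le L_\Phi(\|s_t\|+\epsilon'),
\end{align*}
on which \cite{chen} also base their stochastic analysis. Indeed, eq.~\eqref{eq:hess} with $y=y^*(x)$ shows that $\nabla^2\Phi(x)=G(x,y^*(x))$ and that $\nabla^2\Phi$ is $L_\Phi$-Lipschitz, so these bounds imply eq.~\eqref{eq:acc}.

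\section{Conclusion}

We gave a short proof of the convergence and complexity theorem for Cubic-LocalMinimax. An identity compares the algorithm's matrix with the Hessian of $\Phi$ along the entire step, and one sum of cubed radii pays for both loops. The identity uses the fact that the inner and outer problems share an objective. It would be interesting to find an equally short comparison for bilevel problems, where they do not.

\appendix

\section{Supporting Lemma}\label{app:lemma}

We include a proof of the standard facts about the cubic step \cite{np}. They will be used with $M=1/\eta_x$.

\begin{lemma}\label{lem:cubic}
Let $A$ be symmetric and $M>0$. Every global minimizer $s$ of $\phi(u):=g^\top u+\frac12u^\top Au+\frac M6\|u\|^3$ satisfies
\begin{align*}
g+As=-\frac M2\|s\|s,\qquad A\succeq-\frac M2\|s\|I,\qquad g^\top s+\frac12s^\top As\le-\frac M4\|s\|^3 .
\end{align*}
\end{lemma}

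\begin{proof}
The first claim is $\nabla\phi(s)=0$. If the second fails, then $Av=-\gamma v$ for some $v\ne0$ and $\gamma>M\|s\|/2$. Choose the sign of $v$ so that $g^\top v\le0$, and write
\begin{align*}
\phi(u)=\Big[g^\top u+\frac12u^\top(A+\gamma I)u\Big]+\Big[\frac M6\|u\|^3-\frac\gamma2\|u\|^2\Big].
\end{align*}
The first bracket does not increase along the ray $s+\tau v$, $\tau\ge0$. The second is minimized exactly on the sphere $\|u\|=2\gamma/M$. The ray starts strictly inside this sphere, so it meets the sphere at a point where $\phi<\phi(s)$, a contradiction. Finally, the first two claims give $g^\top s+\frac12s^\top As=-\frac M2\|s\|^3-\frac12s^\top As\le-\frac M4\|s\|^3$.
\end{proof}

\section{Proof of Proposition \ref{prop:compare}}

The Hessian of $f$ produces $\nabla^2\Phi$ when multiplied by $P$ on the right, and $G$ when multiplied by $P^\top$ on the left. The proof compares these two products.

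\begin{proof}
The point $y^*(x)$ is the unique zero of $\nabla_2f(x,\cdot)$. By the implicit function theorem, $y^*$ is continuously differentiable with Jacobian $K(x,y^*(x))$, and hence $\kappa$-Lipschitz. Let $z=(x,y)$ and $z'=(x',y^*(x'))$. Since $\Phi(x')=f(z')$ and $\nabla_2f(z')=0$, the chain rule gives
\begin{align}
\nabla f(z')=\begin{bmatrix}\nabla\Phi(x')\\0\end{bmatrix}.\label{eq:graph}
\end{align}
Thus $\Phi$ is twice continuously differentiable, and taking $x'=x$ proves eq.~\eqref{eq:grad}. Next,
\begin{align*}
\nabla^2f(z')P(z')\overset{(i)}{=}\begin{bmatrix}\nabla^2\Phi(x')\\0\end{bmatrix},\qquad
P(z)^\top\nabla^2f(z)\overset{(ii)}{=}\begin{bmatrix}G(z)&0\end{bmatrix},
\end{align*}
where (i) is the derivative of eq.~\eqref{eq:graph} in $x'$, and (ii) restates the definitions of $K$ and $G$. Multiply (i) by $P(z)^\top$ on the left, multiply (ii) by $P(z')$ on the right, and subtract. Since the top block of $P$ is $I$, the result is eq.~\eqref{eq:identity}.

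Each block of $\nabla^2f(z')-\nabla^2f(z)$ has norm at most $L_2\|z'-z\|$, and the two blocks of $P$ have norms at most $1$ and $\kappa$. Therefore
\begin{align*}
\|\nabla^2\Phi(x')-G(z)\|\le(1+\kappa)^2L_2\|z'-z\|\le L_G\big(\|y-y^*(x)\|+(1+\kappa)\|x'-x\|\big),
\end{align*}
which is eq.~\eqref{eq:hess}.
\end{proof}

\section{Proof of Proposition \ref{prop:outer}}

Eq.~\eqref{eq:acc} holds along the whole step, so the mean value form of Taylor's theorem suffices.

\begin{proof}
Fix $0\le t<T'$ and write $s=s_{t+1}$, so that $\|s\|\le r_{t+1}$. For some $\theta\in[0,1]$,
\begin{align}
\Phi(x_{t+1})-\Phi(x_t)&=\nabla\Phi(x_t)^\top s+\frac12s^\top\nabla^2\Phi(x_t+\theta s)s\nonumber\\
&\overset{(i)}{\le}g_t^\top s+\frac12s^\top G_ts+\frac72L_\Phi r_{t+1}^3
\overset{(ii)}{\le}-\frac{55}4L_\Phi\|s_{t+1}\|^3+\frac72L_\Phi r_{t+1}^3,\label{eq:step}
\end{align}
where (i) is eq.~\eqref{eq:acc}, and (ii) is Lemma \ref{lem:cubic} with $M\ge55L_\Phi$.

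Let $1\le k<T'$. We have $r_1=\|s_1\|$, because $\|s_0\|=\epsilon'$ and $T'>1$. For $2\le t\le k$ we have $r_t^3\le\|s_{t-1}\|^3+\|s_t\|^3$. Hence $\sum_{t=1}^kr_t^3\le2\sum_{t=1}^k\|s_t\|^3$, and summing eq.~\eqref{eq:step} over $0\le t<k$ gives
\begin{align*}
\Delta\ge\Phi(x_0)-\Phi(x_k)\ge\Big(\frac{55}8-\frac72\Big)L_\Phi\sum_{t=1}^kr_t^3\ge3L_\Phi\sum_{t=1}^kr_t^3 .
\end{align*}
This proves eq.~\eqref{eq:budget}. Each term there is at least $1$, so $T'\le1+\overline T$.

Now take $t=T'-1$, for which $r_{t+1}=\epsilon'$. By eq.~\eqref{eq:acc}, $\|\nabla^2\Phi(x_{T'})-G_t\|\le3L_\Phi\epsilon'$ and
\begin{align*}
\|\nabla\Phi(x_{T'})-(g_t+G_ts)\|\le\|\nabla\Phi(x_t)-g_t\|+\max_{0\le\theta\le1}\|\nabla^2\Phi(x_t+\theta s)-G_t\|\,\|s\|\le5L_\Phi\epsilon'^2 .
\end{align*}
Lemma \ref{lem:cubic} gives $\|g_t+G_ts\|\le\frac{\epsilon'^2}{2\eta_x}$ and $G_t\succeq-\frac{\epsilon'}{2\eta_x}I$, and eq.~\eqref{eq:out} follows.
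\end{proof}

\section{Proof of Theorem \ref{thm}}\label{app:thm}

It remains to check that the inner loop delivers eq.~\eqref{eq:acc} and to count its steps.

\begin{proof}
\emph{Accuracy.} The bound on $\epsilon$ says that $\epsilon'\le L_1/L_G$, so $\delta\le2(1+\kappa)\epsilon'$. The ascent map $y\mapsto y+\eta_y\nabla_2f(x_t,y)$ fixes $y^*(x_t)$, and its Jacobian $I+\eta_y\nabla_{22}f$ has norm at most $\frac{\kappa-1}{\kappa+1}\le e^{-1/\kappa}$. By eq.~\eqref{eq:N}, for $0\le t<T'$,
\begin{align*}
\|y_t-y^*(x_t)\|\le D_t\quad\Longrightarrow\quad\|y_{t+1}-y^*(x_t)\|\le\delta .
\end{align*}
The premise holds at $t=0$ by definition. For $1\le t<T'$, it follows from the conclusion at $t-1$:
\begin{align}
\|y_t-y^*(x_t)\|\le\delta+\kappa\|s_t\|\le(2+3\kappa)r_t\le D_t,\label{eq:warm}
\end{align}
where we used that $y^*$ is $\kappa$-Lipschitz and $r_t=\|s_{t-1}\|\vee\|s_t\|$. So $\|y_{t+1}-y^*(x_t)\|\le\delta$ for all $t<T'$. Since $L_1\delta=2L_\Phi\epsilon'^2$, $L_G\delta\le2L_\Phi\epsilon'$ and $\epsilon'\le r_{t+1}$, Proposition \ref{prop:compare} yields eq.~\eqref{eq:acc}.

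\emph{Output.} Proposition \ref{prop:outer} now gives $T'-1\le\overline T<T$, and hence $T'\le T$. As $\frac1{2\eta_x}\le28L_\Phi$, eq.~\eqref{eq:out} gives
\begin{align*}
\|\nabla\Phi(x_{T'})\|\le33L_\Phi\epsilon'^2=\epsilon^2,\qquad
-\lambda_{\min}(\nabla^2\Phi(x_{T'}))\le33L_\Phi\epsilon'=\sqrt{33L_\Phi}\,\epsilon .
\end{align*}
That is, $\nu(x_{T'})\le\epsilon$.

\emph{Ascent steps.} Put $\Lambda:=\ln\frac{4L_1}{L_G\epsilon'}\ge1$ and $\rho_t:=r_t/\epsilon'\ge1$. For $1\le t<T'$, eq.~\eqref{eq:warm} and the definition of $D_t$ give $\delta\le D_t\le8(1+\kappa)r_t=\delta e^{\Lambda}\rho_t$. The smallest admissible $N_t$ therefore satisfies
\begin{align*}
N_t\le1+\kappa(\Lambda+\ln\rho_t)\le\kappa(\Lambda+\rho_t)\le2\kappa\Lambda\rho_t^3 .
\end{align*}
By eq.~\eqref{eq:budget}, these counts add up to at most $2\kappa\Lambda\overline T$. The stated orders follow from $N_0\le1+\kappa\ln\big(1\vee(D_0/\delta)\big)$ and $L_\Phi=L_2(1+\kappa)^3$.
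\end{proof}

\end{document}
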